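\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\I}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sat}{\operatorname{sat}}

\title[Sparsity of effects in Lipschitz control systems]{Sparsity of effects in high-dimensional Lipschitz control systems: a dichotomy for symmetric norms}
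\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a control system with $d$ states can be learned from $O(\log d)$ samples without any assumption on its coupling structure. We consider systems that map the cube $[-1,1]^d$ into itself and have a fixed Lipschitz constant in a symmetric (rearrangement-invariant) norm. Samples are drawn from the product Chebyshev measure, and absolute errors are averaged over this measure and over the components.
If the norm is not equivalent to the Euclidean one, then every such system is $\eps$-close to one with a number of ANOVA terms per component that does not depend on $d$, and the sample complexity is $\Theta(\log d)$ for each small $\eps$. Otherwise it is $d^{\,\eps^{-2+o(1)}}$. No intermediate behaviour occurs.
For $\ell_p$ with $p\ne2$, the best factor in front of $\log d$ is $\exp(\eps^{-\min\{p,p'\}+o(1)})$.
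The same dichotomy governs learning near-optimal feedback from trajectories, for a fixed horizon, a finite input set, independent process noise and Lipschitz costs.
\end{abstract}

\maketitle

\section{Introduction}

Learning a control system
\[
x^+=H(x,u),\qquad\text{for instance}\qquad x^+=F(x)+G(x)u,
\]
with a large number $d$ of states is feasible only if $H$ has some structure. Kircheis, Potts, Schaller and Worthmann~\cite{KPSW} assume that every component of $F$ and $G$ is a sum of few terms in few variables. They adapt the ANOVA approximation~\cite{PS} to this setting and prove an error bound for index sets that are fixed in advance.

The usual justification for such an assumption is the empirical \emph{sparsity-of-effects principle}. For a black-box system it is hard to verify, and exact sampling of a flow, implicit time stepping and nonlocal operators all produce components that depend on every state. What is often known instead is a stability estimate, i.e., a Lipschitz bound in a norm adapted to the model. Conservation laws come with an $\ell_1$ estimate, comparison principles with an $\ell_\infty$ estimate, and energy methods with an $\ell_2$ estimate.

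We determine which estimates of this kind enforce the sparsity-of-effects principle. A Euclidean estimate cannot do so, because an orthogonal matrix may spread each state evenly over all components. We show that among symmetric norms this is the only exception.

The closest earlier work is due to Austin~\cite{Au}. Building on Friedgut's theorem~\cite{Fr}, he showed that $\ell_\infty$-Lipschitz functions on the cube, and most components of $\ell_1$-Lipschitz maps, are close to functions of boundedly many variables. He also observed that no obvious analogue holds on Euclidean spheres. A quantitative version for grids is given in~\cite{BEFKS}. For these two norms, learnability from $O(\log d)$ samples is a short consequence of Austin's results. To our knowledge, the classification of all symmetric norms, the exponents in $\eps$, and the result on feedback control are new.

Logarithmic sample bounds are also known for bounded polynomials of low degree~\cite{EI} and for the control of sparse linear systems~\cite{EKKZ}. In contrast, guarantees for general Lipschitz systems involve the doubling dimension of the state space~\cite{YNW}. Euclidean Lipschitz conditions are studied in~\cite{HSSV} for scalar functions and in~\cite{AGM,Liu} for operators.
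Our sparsity estimate adapts the induction over random partitions of the variables used by Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS}, in the two-block form of recent work on Bohnenblust--Hille constants~\cite{PT,Iv}. That operators on $L_2$ behave differently from those on other rearrangement-invariant spaces is a classical theme, see~\cite{LT,ST}.

\medskip
\noindent\textbf{Contribution and outline.}
Section~\ref{sec:scalar} bounds the sparse approximation error of a bounded scalar function in terms of its gradient.
Section~\ref{sec:control} treats systems on the cube with a fixed Lipschitz constant, with errors averaged over the Chebyshev measure and the components.
\begin{itemize}
\item Theorem~\ref{thm:sparse} derives the sparsity-of-effects principle from a Lipschitz bound in any symmetric norm that is not equivalent to the Euclidean norm.
\item Theorem~\ref{thm:dichotomy} shows that the sample complexity is of order $\log d$ for all these norms. In the Euclidean case it is a power of $d$ whose exponent diverges as $\eps\to0$.
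\item Theorem~\ref{thm:lp} finds the dependence on $\eps$ for $\ell_p$, up to logarithmic factors in the exponent.
\item Theorem~\ref{thm:control} extends the dichotomy to finite-horizon optimal control with finitely many input values. The data are trajectories, whose states after the first step no longer follow a product law.
\end{itemize}
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} states what remains open.

\section{The ANOVA decomposition of Lipschitz functions}\label{sec:scalar}

\subsection{Definition}

Let $\Omega=[-1,1]^D$ carry the product Chebyshev probability measure $\omega$. The norms $\|\cdot\|_{L_s}$ and expectations of functions on $\Omega$ refer to $\omega$, and $|\cdot|_p$ is the $\ell_p$ norm of a vector. The functions
\[
\varphi_k(x)=\prod_{i\in\supp k}\sqrt2\cos(k_i\arccos x_i),\qquad k\in\N_0^D,
\]
form an orthonormal basis. With $c_k(f)=\E[f\varphi_k]$, the ANOVA term of $f$ for a set $v\subseteq[D]$ is $\sum_{\supp k=v}c_k(f)\varphi_k$. We call $|\supp k|$ the \emph{order} and $|k|_\infty$ the \emph{bandwidth} of $k$, and set
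\[
\I(q,N)=\{k\colon|\supp k|\le q,\ |k|_\infty\le N\}.
\]
Then $|\I(q,N)|\le(1+DN)^q$, and $|\varphi_k|\le2^{q/2}$ for $k\in\I(q,N)$.

For a set $\cS$ of indices, $P_\cS$ is the orthogonal projection onto the span of the corresponding basis functions. For $A\subseteq[D]$, the operator $\E_A$ integrates out the variables in $A$. For $\delta\in[0,1]$ we put
\[
R_\delta f=\sum_k(1-\delta)^{|\supp k|}c_k(f)\varphi_k .
\]
Finally, $\tilde f(\theta)=f(\cos\theta_1,\dots,\cos\theta_D)$ is a function on the torus, whose uniform measure corresponds to $\omega$. If $f$ is Lipschitz, then $|\partial_i\tilde f(\theta)|\le|\partial_if(\cos\theta)|$ almost everywhere.

\subsection{Truncation}

Part (i) of the next proposition is the heat semigroup argument of \cite[Lemma~2.2]{Au}. Part (ii) permits a smaller order and is needed for the exponents in Theorem~\ref{thm:lp}.

\begin{proposition}\label{prop:trunc}
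Let $f\colon\Omega\to[-1,1]$ be Lipschitz.
\begin{enumerate}
\item[(i)] For $\varrho>0$ we have $\sum_{|k|_2\ge\varrho}c_k(f)^2\le3\varrho^{-1}\,\E|\nabla f|_2$.
\item[(ii)] For $r\in[1,2]$ and $\delta\in[0,1]$ we have $\|f-R_\delta f\|_{L_1}\le2\pi\big(\delta\,\E|\nabla f|_r^r\big)^{1/r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $g$ be a standard Gaussian vector and $h>0$. Integration along segments and translation invariance give
\[
\E|\tilde f(\theta+hg)-\tilde f(\theta)|\le h\,\E|\langle g,\nabla\tilde f(\theta)\rangle|\le h\,\E|\nabla f|_2 .
\]
Averaging over $g$ multiplies the $k$-th coefficient by $e^{-h^2|k|_2^2/2}$. Pairing with $\tilde f$, which is bounded by one, yields $\sum_k(1-e^{-h^2|k|_2^2/2})c_k(f)^2\le h\,\E|\nabla f|_2$. Now take $h=\sqrt2/\varrho$.

(ii) Integration over $\theta_i\in[0,\pi]$ gives $|f-\E_{\{i\}}f|\le\pi\,\E_{\{i\}}|\partial_if|$. Integrating out the variables of a set $A$ one at a time writes $f-\E_Af$ as a sum of martingale differences. The one belonging to $i\in A$ has $L_r$ norm at most $\pi\|\partial_if\|_{L_r}$.
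The inequality of von Bahr and Esseen~\cite{vBE} states that $\E|\sum_iY_i|^r\le2\sum_i\E|Y_i|^r$ for martingale differences and $r\in[1,2]$. Hence
\[
\|f-\E_Af\|_{L_r}^r\le2\pi^r\sum_{i\in A}\|\partial_if\|_{L_r}^r .
\]
If $A$ contains each index independently with probability $\delta$, then $R_\delta f$ is the mean of $\E_Af$. The claim follows from Jensen's inequality.
\end{proof}

\subsection{Sparsity}

For $\tau\in[1,2]$ and $t>0$, we measure a finite vector $a$ by
\[
K_t^\tau(a)=\min\{|a'|_2+t|a''|_\tau\colon a=a'+a''\}.
\]
This is a norm, it is monotone in the moduli of the entries, and $K_t^\tau\le K_t^1$. Fix $N\in\N$ and $\gamma\in(0,\frac14]$. For $\nu\in\N$ let $c^{(\nu)}(f)$ be the vector of all coefficients of order exactly $\nu$ and bandwidth at most $N$, and put
\[
\frac1{\tau_\nu}=\frac12+\frac\gamma\nu,\qquad B_\nu=(15\nu N)^{1+\lceil\log_2\nu\rceil}.
\]
The next estimate needs no bound on the order of $f$. Its right-hand side is a first moment, which allows us to average it over the components of a system.

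\begin{proposition}\label{prop:level}
For all $D,\nu\in\N$, $t>0$ and all Lipschitz functions $f\colon\Omega\to[-1,1]$,
\[
K_t^{\tau_\nu}\big(c^{(\nu)}(f)\big)^2\le B_\nu^2\;\E K_t^{\tau_1}(\nabla f).
\]
\end{proposition}

\begin{proof}
We write $\mathcal K=\E K_t^{\tau_1}(\nabla f)$ and use induction on $\nu$.

\emph{Step 1: Order one.} Integration by parts gives $c_{le_i}(f)=-\sqrt2\,l^{-1}\E[\partial_i\tilde f\,\sin(l\theta_i)]$. By convexity and monotonicity, the vector $(c_{le_i}(f))_i$ has $K_t^{\tau_1}$ norm at most $\sqrt2\,\mathcal K$ for each $l\le N$. Thus $K_t^{\tau_1}(c^{(1)}(f))\le\sqrt2N\mathcal K$. The same quantity is at most $|c^{(1)}(f)|_2\le1$. Multiplying the two bounds proves the case $\nu=1$.

\emph{Step 2: Hypercontractivity.} Let $\alpha\in\R$, and let $h$ be a univariate polynomial of degree at most $N$ with mean zero and $L_2$ norm $s$. Since $|h|\le\sqrt{2N}s$,
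\[
\E(\alpha+h)^4\le\alpha^4+6\alpha^2s^2+4|\alpha|\sqrt{2N}s^3+2Ns^4\le\alpha^4+8\alpha^2s^2+6Ns^4\le(\alpha^2+4Ns^2)^2 .
\]
Induction over the variables, with the triangle inequality in $L_2$, gives $\|p\|_{L_4}^2\le\sum_k(4N)^{|\supp k|}c_k(p)^2$ for polynomials $p$ of bandwidth at most $N$.

Let $a\le2b$ and $b\le 2a$. If $p$ has only terms of order $b$, then H\"older's inequality between $L_2$ and $L_4$ yields $\|p\|_{L_{\tau_a'}}\le(4N)^{2b\gamma/a}\|p\|_{L_2}\le4N\|p\|_{L_2}$, where $\tau_a'$ is the conjugate exponent. By duality, every bounded $g$ satisfies
\begin{equation}\label{eq:hyper}
|c^{(b)}(g)|_2\le4N\|g\|_{L_{\tau_a}} .
\end{equation}

\emph{Step 3: Two blocks.} Let $\nu\ge2$, $a=\lfloor\nu/2\rfloor$ and $b=\lceil\nu/2\rceil$. Split the variables into two blocks $x$ and $y$. The entries of $c^{(\nu)}(f)$ that have order $a$ in $x$ and order $b$ in $y$ form a matrix
\[
Z_{kl}=\E_y\big[c_k(f(\cdot,y))\,\varphi_l(y)\big].
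\]
For a matrix $Y$ let $[Y]_\tau$ be the $\ell_\tau$ norm of the vector of its Euclidean row norms.

Choose minimizing decompositions $c^{(a)}(f(\cdot,y))=v'(y)+v''(y)$ for $K_t^{\tau_a}$, measurably in $y$. They induce a decomposition $Z=Z'+Z''$. Bessel's inequality, and \eqref{eq:hyper} applied to each row, give
\[
|Z'|_2\le\big(\E|v'|_2^2\big)^{1/2},\qquad
[Z'']_{\tau_a}\le4N\big(\E|v''|_{\tau_a}^{\tau_a}\big)^{1/\tau_a}\le4N\big(\E|v''|_{\tau_a}^2\big)^{1/2}.
\]
We apply the induction hypothesis to $f(\cdot,y)$, whose gradient is a subvector of $\nabla f$, and integrate over $y$. This gives
\[
|Z'|_2+t[Z'']_{\tau_a}\le5NB_a\mathcal K^{1/2}.
\]
Exchanging the blocks gives a second decomposition $Z=W'+W''$ with $|W'|_2+t[(W'')^\top]_{\tau_b}\le5NB_b\mathcal K^{1/2}$.

Let $Y=\min\{|Z''|,|W''|\}$ entrywise, so that $|Z|\le|Z'|+|W'|+Y$. We have
\[
\frac1{\tau_\nu}=\frac a\nu\cdot\frac1{\tau_a}+\frac b\nu\cdot\frac12=\frac a\nu\cdot\frac12+\frac b\nu\cdot\frac1{\tau_b}.
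\]
H\"older's inequality in both indices, followed by Minkowski's inequality, therefore gives Blei's inequality
\[
|Y|_{\tau_\nu}\le[Y]_{\tau_a}^{a/\nu}\Big(\sum_k|Y_{k\cdot}|_{\tau_b}^2\Big)^{b/(2\nu)}\le[Y]_{\tau_a}^{a/\nu}[Y^\top]_{\tau_b}^{b/\nu}\le[Z'']_{\tau_a}+[(W'')^\top]_{\tau_b}.
\]
Consequently $K_t^{\tau_\nu}(Z)\le10NB_b\mathcal K^{1/2}$.

\emph{Step 4: Averaging.} Assign each variable to one of the blocks by a fair coin. A given coefficient of order $\nu$ then appears in $Z$ with probability $2^{-\nu}\binom\nu a\ge1/(\nu+1)$, and this probability is the same for all coefficients. By convexity,
\[
K_t^{\tau_\nu}(c^{(\nu)}(f))\le10(\nu+1)NB_b\mathcal K^{1/2}\le15\nu NB_b\mathcal K^{1/2}\le B_\nu\mathcal K^{1/2},
\]
since $\lceil\log_2b\rceil=\lceil\log_2\nu\rceil-1$.
\end{proof}

\begin{corollary}\label{cor:nterm}
Let $q,n\in\N$, $t=n^{-\gamma/q}$, and let $f\colon\Omega\to[-1,1]$ be Lipschitz. There is a set $\cS\subseteq\I(q,N)$ with $|\cS|\le qn+1$ and
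\[
\sum_{k\in\I(q,N)\setminus\cS}c_k(f)^2\le qB_q^2\;\E K_t^{\tau_1}(\nabla f).
\]
\end{corollary}

\begin{proof}
For each $\nu\le q$ take a minimizing decomposition $c^{(\nu)}(f)=a'+a''$ and put the indices of the $n$ largest entries of $|a''|$ into $\cS$. The other entries of $a''$ are at most $n^{-1/\tau_\nu}|a''|_{\tau_\nu}$ in modulus. Their Euclidean norm is therefore at most $n^{-\gamma/\nu}|a''|_{\tau_\nu}\le t|a''|_{\tau_\nu}$. Add the index $k=0$ and apply Proposition~\ref{prop:level}.
\end{proof}

\section{Control systems}\label{sec:control}

\begin{definition}
A \emph{symmetric norm} $X$ is a family of norms $\|\cdot\|_X$ on $\R^d$, $d\in\N$, such that $\|(1,\dots,1)\|_X=1$ and $\|v\|_X$ depends only on the empirical distribution $\frac1d\sum_i\delta_{|v_i|}$.
We write $X=\ell_p$ for $\|v\|_{(p)}=d^{-1/p}|v|_p$. We call $X$ \emph{Hilbertian} if $C^{-1}\|v\|_{(2)}\le\|v\|_X\le C\|v\|_{(2)}$ for some $C$ and all $d$ and $v$.
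\end{definition}

Every normalized rearrangement-invariant norm on $[0,1]$, such as an Orlicz or Lorentz norm, defines a symmetric norm on step functions. Averaging over signs and permutations shows that $\|\cdot\|_X$ is monotone and that $\|v\|_{(1)}\le\|v\|_X\le|v|_\infty$. The dual norm $X'$ for the pairing $\frac1d\langle v,w\rangle$ is again symmetric.

Let $\chi(\beta)$ be the supremum of $\|1_S\|_X$ over all $d$ and all $S\subseteq[d]$ with $|S|\le\beta d$. The norm of an indicator is a nondecreasing function of its density. Hence either $\chi(\beta)\to0$ as $\beta\to0$, or $\|v\|_X\ge c|v|_\infty$ for some $c>0$ and all $v$. In the second case we say that $X$ is of \emph{sup type}.

Fix $L>0$ and $m\in\N$. The class $\cH_X^d$ consists of all maps $H\colon[-1,1]^d\times[-1,1]^m\to[-1,1]^d$ with
\begin{equation}\label{eq:class}
\|H(x,u)-H(y,v)\|_X\le L\big(\|x-y\|_X+|u-v|_1\big).
\end{equation}
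We apply Section~\ref{sec:scalar} to the components $H_j$, with $D=d+m$. As in~\cite{KPSW}, the data are $M$ independent points $z^i=(x^i,u^i)$ with law $\omega$, together with the values $H(z^i)$. The error of a surrogate $\hat H$ is
\[
e(H,\hat H)=\frac1d\sum_{j=1}^d\|H_j-\hat H_j\|_{L_1}.
\]
The \emph{sample complexity} $M_X(\eps,d)$ is the least $M$ for which some estimator, possibly randomized, has expected error at most $\eps$ for every $H\in\cH_X^d$. Unless stated otherwise, the positive constants $c,C,\eps_0$ depend only on $X$, $L$ and $m$.

\subsection{Jacobians and sparsity of effects}

The norm enters only through the following fact about matrices. It says that outside the Hilbertian case, rows are on average the sum of a vector with bounded $\ell_1$ norm and a vector with small $\ell_2$ norm.

\begin{proposition}\label{prop:matrix}
Let $A\in\R^{d\times d}$ have rows $a_j$ and operator norm at most one with respect to $X$. Then $\frac1d\sum_j|a_j|_2\le2$. If $X$ is not Hilbertian, there is a function $\psi$, depending only on $X$, such that
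\[
\frac1d\sum_{j=1}^dK_t^1(a_j)\le\psi(t)\qquad\text{and}\qquad\psi(t)\to0\quad(t\to0).
\]
\end{proposition}

\begin{proof}
We say that $X$ \emph{dominates $\ell_2$} if $\|v\|_{(2)}\le C\|v\|_X$ for some $C$ and all $d$ and $v$. By duality, $X$ is Hilbertian if and only if both $X$ and $X'$ dominate $\ell_2$.

\emph{Step 1: Random test vectors.} Let $\xi$ have independent symmetric entries with $\E\xi_i^2=1$ and $|\xi_i|\le B$. For $a\in\R^d$ and $Y=\langle a,\xi\rangle$ we have $\E Y^4\le3|a|_2^4+B^2|a|_\infty^2|a|_2^2$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$. Hence
\begin{equation}\label{eq:khin}
|a|_2\le2\,\E|\langle a,\xi\rangle|\qquad\text{whenever }B|a|_\infty\le|a|_2 .
\end{equation}
For a vector $\xi$ of random signs the condition always holds. Thus $\frac1d\sum_j|a_j|_2\le2\,\E\|A\xi\|_{(1)}\le2$.

\emph{Step 2: $X$ does not dominate $\ell_2$.} Given $\eta>0$, choose a vector $g$ with $\|g\|_{(2)}=1$ and $\|g\|_X\le\eta$, and put $B=|g|_\infty$. Let each $\xi_i$ be a uniformly chosen entry of $g$ with a random sign.

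With probability tending to one as $d\to\infty$, the relative frequency of every value in $|\xi|$ is at most twice its relative frequency in $|g|$. On this event, repeat $\xi$ and $g$ to a common length, using an even number of copies of $\xi$. Then $|\xi|$ is a sum of two vectors, each bounded by a rearrangement of $|g|$, so $\|\xi\|_X\le2\eta$. Since always $\|\xi\|_X\le B$, there is $d_1$ with $\E\|\xi\|_X\le3\eta$ for $d\ge d_1$.

Split a row $a$ as $a'+a''$, where $a'$ holds the entries of modulus at most $\sqrt t|a|_2$. Then $|a''|_1\le|a|_2/\sqrt t$. Moreover, $\E|\langle a',\xi\rangle|\le\E|\langle a,\xi\rangle|$ by Jensen's inequality. Applying \eqref{eq:khin} to $a'$ gives $|a'|_2\le2\,\E|\langle a,\xi\rangle|+B\sqrt t|a|_2$. For $d\ge d_1$ we conclude that
\[
\frac1d\sum_jK_t^1(a_j)\le2\,\E\|A\xi\|_{(1)}+2(B+1)\sqrt t\le6\eta+2(B+1)\sqrt t .
\]
For $d<d_1$ the left-hand side is at most $2t\sqrt{d_1}$. As $\eta$ is arbitrary, the claim follows.

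\emph{Step 3: $X$ is of sup type.} Testing with sign vectors shows $|a_j|_1\le1/c$, so $K_t^1(a_j)\le t/c$.

\emph{Step 4: The remaining case.} Now $X$ dominates $\ell_2$ with some constant $C$, the norm $X'$ does not dominate $\ell_2$, and $\chi(\beta)\to0$. Since $A^\top$ has norm at most one on $X'$, Step~2 shows that the columns $b_i$ of $A$ satisfy $\frac1d\sum_iK_s^1(b_i)\le\psi_1(s)$, where $\psi_1(s)\to0$ as $s\to0$.

For $S\subseteq[d]$ and random signs $\xi$ we have
\[
\frac1d\sum_{i\in S}|b_i|_2^2=\E\|A(\xi1_S)\|_{(2)}^2\le C^2\chi(|S|/d)^2 .
\]
In particular $\frac1d\sum_j|a_j|_2^2=\frac1d\sum_i|b_i|_2^2\le C^2$. For $\varrho>0$, the set $S=\{i\colon|b_i|_2>\varrho\}$ thus has density at most $C^2/\varrho^2$.

Every decomposition $b_i=b'+b''$ gives, with the minimum taken entrywise,
\[
\big|\min\{|b_i|,s^2\}\big|_2\le|b'|_2+s|b''|_1^{1/2}\le|b'|_2+s|b''|_1+s .
\]
So the left-hand side is at most $K_s^1(b_i)+s$. For $i\notin S$ it is also at most $\varrho$. Therefore
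\[
\frac1d\sum_{i,j}\min\{|A_{ji}|,s^2\}^2\le C^2\chi(C^2/\varrho^2)^2+\varrho\,(\psi_1(s)+s)=:\eta^2 .
\]
Splitting each row at the level $s^2$ now yields $\frac1d\sum_jK_t^1(a_j)\le\eta+tC^2/s^2$. This is arbitrarily small if we choose first $\varrho$ large, then $s$ small, and then $t$ small.
\end{proof}

\begin{theorem}[Sparsity of effects]\label{thm:sparse}
Let $X$ be a symmetric norm that is not Hilbertian, and let $\eps>0$. There is $n=n(X,L,m,\eps)$ such that, for all $d$ and all $H\in\cH_X^d$, there are sets $\cS_j\subseteq\I(n,n)$ with $|\cS_j|\le n$ and
\[
\frac1d\sum_{j=1}^d\|H_j-P_{\cS_j}H_j\|_{L_2}^2\le\eps^2 .
\]
\end{theorem}

\begin{proof}
Almost everywhere, the Jacobian $D_xH$ has operator norm at most $L$, and $\|\partial_{u_\ell}H\|_X\le L$. Proposition~\ref{prop:matrix} and the triangle inequality give
\begin{equation}\label{eq:rows}
\frac1d\sum_j\E|\nabla H_j|_2\le(2+m)L,\qquad\frac1d\sum_j\E K_t^1(\nabla H_j)\le L(\psi(t)+mt).
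\end{equation}
Every $k\notin\I(q,q)$ has $|k|_2\ge\sqrt q$. By Proposition~\ref{prop:trunc}(i), these indices contribute at most $3(2+m)L/\sqrt q$ to the averaged squared error. Choose $q$ so that this is at most $\eps^2/2$.

Next apply Corollary~\ref{cor:nterm} to each component, with $N=q$, $\gamma=\frac14$ and $t=n_1^{-1/(4q)}$. The indices discarded there contribute at most $qB_q^2L(\psi(t)+mt)$. This is at most $\eps^2/2$ for some $n_1$ independent of $d$ and $H$. Put $n=qn_1+1$.
\end{proof}

\subsection{Data-driven approximation and error analysis}

The sets $\cS_j$ need not be known. As in~\cite{EI}, it suffices to threshold empirical coefficients.

\begin{algorithm}\label{alg}
The input consists of the samples, an index set $\I=\I(q,N)$, a threshold $\lambda\in(0,1]$ and a damping parameter $\delta\in[0,1)$. For each $j\in[d]$:
\begin{enumerate}
\item Compute $\hat c_k=\frac1M\sum_{i=1}^MH_j(z^i)\varphi_k(z^i)$ for $k\in\I$.
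\item Replace $\hat c_k$ by zero if $|\hat c_k|\le2\lambda$.
\item Return $\hat H_j=\sum_{k\in\I}(1-\delta)^{|\supp k|}\hat c_k\varphi_k$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:est}
Let $H$ take values in $[-1,1]^d$, and let $M\ge2^{q+1}\lambda^{-2}\log(2^{q+3}|\I|\lambda^{-2})$. Then, for every $j$ and every $\cS\subseteq\I$,
\[
\E\|\hat H_j-R_\delta P_\I H_j\|_{L_2}^2\le(9|\cS|+1)\lambda^2+9\sum_{k\in\I\setminus\cS}c_k(H_j)^2 .
\]
\end{proposition}

\begin{proof}
Write $c_k=c_k(H_j)$. Suppose that $|\hat c_k-c_k|\le\lambda$ before thresholding. If the coefficient is kept, then $|c_k|>\lambda$. If it is discarded, then $|c_k|\le3\lambda$. In both cases its final error is at most $3\min\{|c_k|,\lambda\}$.

By Hoeffding's inequality, $|\hat c_k-c_k|>\lambda$ has probability at most $2\exp(-M\lambda^2/2^{q+1})\le\lambda^2/(2^{q+2}|\I|)$. On this event the squared error is at most $2^{q+2}$. We sum over $k$ and note that damping does not increase the error.
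\end{proof}

\subsection{Lower bounds}

The next two propositions hold for all estimators. The systems constructed in them do not depend on the input. We write $\sat$ for the componentwise projection onto $[-1,1]$.

\begin{proposition}\label{prop:gauss}
There is an absolute constant $C_0$ with the following property. Let $1\le p\le\infty$, $1\le q\le b\le d$ and $0<a\le\frac1{10}$. There is a random map $F\colon\R^d\to[-1,1]^d$ whose $\ell_p$ Lipschitz constant is at most
\begin{equation}\label{eq:lip}
C_0\,a\,b^{|1/p-1/2|}\sqrt{q\log(2q)},
\end{equation}
and for which the following holds. Let $x$ be a fresh point with law $\omega$. If signs $s_j\in\{-1,1\}$ are computed from $x$, from $M\le\frac1{100}\binom bq$ samples of $F$ and from independent randomness, then
\[
\frac1d\sum_{j=1}^d\E\big[|F_j(x)|-s_jF_j(x)\big]\ge\frac a5 .
\]
\end{proposition}

\begin{proof}
Form $\lfloor d/b\rfloor$ disjoint blocks of $b$ indices. They cover at least half of $[d]$. We set the other components of $F$ to zero and construct $F$ independently on each block, as a function of the variables of that block.

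\emph{Step 1: A Gaussian field.} Let $\kappa$ be the first positive zero of the Bessel function $J_0$, so that $\E e^{\pm\mathrm i\kappa x_i}=J_0(\kappa)=0$. Let $\Xi$ be the set of vectors in $\{0,\pm1\}^b$ with exactly $q$ nonzero entries. With independent standard Gaussian coefficients, put
\[
Y_j(x)=|\Xi|^{-1/2}\sum_{\zeta\in\Xi}\big(g_{j\zeta}\cos(\kappa\langle\zeta,x\rangle)+g'_{j\zeta}\sin(\kappa\langle\zeta,x\rangle)\big),\qquad j\in[b].
\]
Each value $Y_j(x)$ is standard Gaussian.

\emph{Step 2: The Lipschitz constant.} We use the Salem--Zygmund argument~\cite{Ka}. For unit vectors $\alpha,\beta\in\R^b$, the function $h=\kappa^{-1}\alpha^\top DY\beta$ is a trigonometric polynomial in $\theta=\kappa x$ with frequencies in $\Xi$. Each of its values is Gaussian with variance $q/b$.

Bernstein's inequality gives $|h(\theta)-h(\theta')|\le q|\theta-\theta'|_\infty\sup|h|$. Hence $\sup|h|$ is at most twice the maximum over a grid of $(7q)^b$ points. Restricting $\alpha$ and $\beta$ to $\frac14$-nets with at most $9^b$ points costs another factor of two. By a union bound over $(567q)^b$ Gaussian variables, the event
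\[
\mathcal G=\Big\{\sup_{x\in\R^b}\|DY(x)\|_{2\to2}\le C_0\sqrt{q\log(2q)}\Big\}
\]
has probability at least $0.99$ for a suitable $C_0$. Let $F=\sat(aY)$ on $\mathcal G$ and $F=0$ otherwise. Since $\|\cdot\|_{p\to p}\le b^{|1/p-1/2|}\|\cdot\|_{2\to2}$ for $b\times b$ matrices, \eqref{eq:lip} follows.

\emph{Step 3: The information in the samples.} By the choice of $\kappa$, the summands of $Y_j$ with $\supp\zeta=v$ form its ANOVA term for $v$. The covariance operator of $Y_j$ on $L_2(\omega)$ is therefore an orthogonal sum of $\binom bq$ operators, each with trace $\binom bq^{-1}$. So its norm is at most $\binom bq^{-1}$.

Fix the sample points, and let $\Gamma_1,\Gamma_2,\dots$ be an orthonormal basis of the span of the $M$ Gaussian values of $Y_j$. Given the values of $Y$ at the sample points, the conditional mean of $Y_j$ is $\mu_j=\sum_l\Gamma_l\,\E[\Gamma_lY_j]$. By the Cauchy--Schwarz inequality, each function $\E[\Gamma_lY_j]$ has squared $L_2$ norm at most $\binom bq^{-1}$. Thus $\E\|\mu_j\|_{L_2}^2\le\frac1{100}$.

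Let $\tilde s_j$ be the sign that the given rule would return if the data on this block were those of $\sat(aY)$. On $\mathcal G$ we have $\tilde s_j=s_j$. The other blocks are independent of $Y$. Hence $V=\tilde s_jY_j(x)$ satisfies $\E V=\E[\tilde s_j\mu_j(x)]\le\frac1{10}$, while $\E|V|=\sqrt{2/\pi}$ and $\E V^2=1$. The negative part of $V$ therefore has mean $\E V_-\ge0.34$. Using $(|V|-1/a)_+\le aV^2/4$, we obtain
\[
\E\big[|F_j(x)|-s_jF_j(x)\big]=2a\,\E\big[1_{\mathcal G}\min\{V_-,1/a\}\big]\ge2a\Big(0.34-\sqrt{0.01}-\frac a4\Big)\ge\frac{2a}5 .
\]
Averaging over $j$ completes the proof.
\end{proof}

An exact function value carries infinitely many bits, so a lower bound of order $\log d$ needs a separate argument.

\begin{proposition}\label{prop:log}
For every symmetric norm $X$ and all $\eps\le\min\{1,L\}/32$, we have $M_X(\eps,d)\log4\ge\frac12\log d-3$.
\end{proposition}

\begin{proof}
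Consider an estimator that uses $M$ samples and has expected error at most $\eps$. We may assume $M\le d$.

Let $\Pi_1,\dots,\Pi_n$ be uniform permutation matrices, and let $A_{n+1}$ have entries uniform on $[-1/d,1/d]$, all independent. Put $A_l=\Pi_l+\frac14A_{l+1}$ for $l\le n$. Every $A_l$ has norm at most $\frac43$ on $X$ and on $\ell_\infty$. With $\rho=\frac34\min\{1,L\}$, the map $H(x,u)=\rho A_lx$ thus belongs to $\cH_X^d$.

Let $Z\in\R^{d\times M}$ be the matrix of sampled states, and let $h_l$ be the differential entropy of $A_lZ$ conditional on $Z$. The entries of $A_lZ$ are bounded by $\frac43$, so $h_l\le dM\log\frac83$. If $Z_0$ is the top $M\times M$ block of $Z$, then
\[
h_{n+1}\ge d\big(M\log(2/d)+\E\log|\det Z_0|\big)>-\infty,
\]
because the logarithm of the modulus of a nonzero trigonometric polynomial is integrable. This bound does not depend on $n$. Given $Z$ and $\Pi_l$, the matrix $A_lZ$ is a translate of $\frac14A_{l+1}Z$. Hence all $h_l$ are finite, and the mutual information satisfies
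\[
I(\Pi_l;A_lZ\mid Z)=h_l-h_{l+1}+dM\log4 .
\]
The sum over $l$ telescopes. For large $n$, some $l$ therefore has $I(\Pi_l;A_lZ\mid Z)\le dM\log4+1$.

We run the estimator on $\rho A_lx$ for this $l$. The entries of $A_l-\Pi_l$ are at most $\frac13$ in modulus, and $(A_l)_{ji}=2\rho^{-1}\E[x_iH_j]$. If $\|\hat H_j-H_j\|_{L_1}<\rho/12$, then the index $i$ maximizing $\E[x_i\hat H_j]$ identifies the $j$-th row of $\Pi_l$. Since $\eps\le\rho/24$, Markov's inequality shows that on average at least half of the rows are identified. Fano's inequality, applied to each row, gives
\[
I(\Pi_l;A_lZ\mid Z)\ge\log d!-d\log2-\tfrac d2\log d\ge d\big(\tfrac12\log d-2\big).
\]
Comparing the two bounds proves the claim.
\end{proof}

\subsection{Sample complexity}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $X$ be a symmetric norm, $\eps\le\eps_0$ and $d\ge\eps^{-4}$.
\begin{enumerate}
\item[(i)] If $X$ is not Hilbertian, there is $C_\eps$, independent of $d$, such that
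\[
c\log d\le M_X(\eps,d)\le C_\eps\log d .
\]
\item[(ii)] If $X$ is Hilbertian, then
\[
d^{\,c\eps^{-2}/\log(1/\eps)}\le M_X(\eps,d)\le d^{\,C\eps^{-2}} .
\]
\end{enumerate}
In particular, the conclusion of Theorem~\ref{thm:sparse} holds for all $\eps>0$ if and only if $X$ is not Hilbertian.
\end{theorem}

\begin{proof}
(i) The lower bound is Proposition~\ref{prop:log}. For the upper bound, take $n$ from Theorem~\ref{thm:sparse} and run Algorithm~\ref{alg} with $\I=\I(n,n)$, $\delta=0$ and $\lambda^2=\eps^2/n$. By Proposition~\ref{prop:est}, $C_\eps\log d$ samples give
\[
\frac1d\sum_j\E\|\hat H_j-H_j\|_{L_2}^2\le10\eps^2+\frac9d\sum_j\|H_j-P_{\cS_j}H_j\|_{L_2}^2\le19\eps^2 .
\]
It remains to rescale $\eps$.

(ii) For the upper bound, \eqref{eq:class} implies
\[
\frac1d\sum_j\sum_k|k|_2^2\,c_k(H_j)^2=\frac1d\sum_j\E|\nabla\tilde H_j|_2^2\le C .
\]
We keep the indices with $|k|_2^2\le n:=\lceil2C\eps^{-2}\rceil$, of which there are at most $(D+1)^n$. The others contribute at most $\eps^2/2$ to the averaged squared error. Each empirical coefficient has variance at most $1/M$. So $M\ge2(D+1)^n\eps^{-2}$ samples suffice, without thresholding.

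For the lower bound, use Proposition~\ref{prop:gauss} with $p=2$, $b=d$, $a=40\eps$ and $q=\lceil c\eps^{-2}/\log(1/\eps)\rceil$. If $c$ and $\eps_0$ are small, then \eqref{eq:lip} shows that $H(x,u)=F(x)$ belongs to $\cH_X^d$. For $s_j=\operatorname{sign}\hat H_j$ we have $2|\hat H_j-F_j|\ge|F_j|-s_jF_j$. Hence every estimator with $M\le\frac1{100}\binom dq$ has expected error at least $4\eps$ for some $H$. Finally, $\binom dq\ge d^{q/2}$ because $d\ge q^2$.

The last assertion follows because the upper bound in (i) uses only the conclusion of Theorem~\ref{thm:sparse}.
\end{proof}

\begin{theorem}[Dependence on the accuracy]\label{thm:lp}
Let $1\le p\le\infty$ with $p\ne2$, and let $r=\min\{p,p'\}$, where $1/p+1/p'=1$. For $\eps\le\eps_0$,
\[
M_{\ell_p}(\eps,d)\le\exp\big(C\eps^{-r}\log^3(1/\eps)\big)\log d\quad(d\ge2),\qquad
M_{\ell_p}(\eps,d)\ge\exp\Big(\frac{c\,\eps^{-r}}{\log(1/\eps)}\Big)\quad(d\ge\eps^{-2}).
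\]
Consequently, $\sup_{d\ge2}M_{\ell_p}(\eps,d)/\log d=\exp(\eps^{-r+o(1)})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
For $p>2$, each row of $D_xH$ has $\ell_{p'}$ norm at most $L$. For $p<2$, each column has $\ell_p$ norm at most $L$. Moreover, $\|\partial_{u_\ell}H\|_{(r)}\le L$. In both cases, with $L_*=(m+1)L$,
\[
\frac1d\sum_j\E|\nabla H_j|_r^r\le L_*^r .
\]
Choose $\delta=(\eps/L_*)^r$, $q=\lceil\delta^{-1}\log(1/\eps)\rceil$, $N=\lceil L_*\eps^{-2}\rceil$ and $\I=\I(q,N)$. Proposition~\ref{prop:trunc} and Jensen's inequality give
\[
\frac1d\sum_j\|H_j-R_\delta H_j\|_{L_1}\le2\pi\eps,\qquad
\frac1d\sum_j\|R_\delta(H_j-P_\I H_j)\|_{L_2}^2\le(1-\delta)^{2q}+\frac{3L_*}N\le4\eps^2 .
\]
Let $\gamma=\min\{\frac14,\frac1r-\frac12\}>0$. Then $\tau_1\ge r$, so $K_t^{\tau_1}(\nabla H_j)\le t|\nabla H_j|_r$. We apply Corollary~\ref{cor:nterm} with
\[
n=\big\lceil(qB_q^2L_*\eps^{-2})^{q/\gamma}\big\rceil .
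\]
It provides sets $\cS_j$ with at most $qn+1$ elements such that $\frac1d\sum_j\sum_{k\in\I\setminus\cS_j}c_k(H_j)^2\le\eps^2$. Since $\log B_q\le C\log^2(1/\eps)$, we have $\log n\le C\eps^{-r}\log^3(1/\eps)$. Proposition~\ref{prop:est} with $\lambda^2=\eps^2/(qn+1)$ now gives expected error at most $13\eps$ with the stated number of samples. Rescaling $\eps$ proves the upper bound.

For the lower bound, use Proposition~\ref{prop:gauss} with $a=40\eps$, $q=\lceil c\eps^{-r}/\log(1/\eps)\rceil$ and $b=2q\le d$. Since $|\frac1p-\frac12|+\frac12=\frac1r\ge\frac12$, the constant \eqref{eq:lip} is at most $C\eps q^{1/r}\sqrt{\log(2q)}\le L$ for small $c$ and $\eps_0$. As in the proof of Theorem~\ref{thm:dichotomy}, more than $\frac1{100}\binom{2q}q\ge\frac1{100}2^q$ samples are needed.
\end{proof}

\begin{remark}[Control-affine systems]
Both theorems also hold for the subclass $H(x,u)=F(x)+G(x)u$, since the lower bounds use $G=0$. In this subclass all coefficients of total degree at least two in $u$ vanish. They can be removed from $\I$, as proposed in~\cite{KPSW}, and then $\hat H=\hat F+\hat Gu$. With $\E_u$ denoting integration over the input,
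\[
F-\hat F=\E_u[H-\hat H],\qquad G_\ell-\hat G_\ell=2\,\E_u[u_\ell(H-\hat H)].
\]
So the drift and each input vector field are recovered with error at most $2e(H,\hat H)$.
\end{remark}

\begin{remark}[Error norm and computing time]
After replacing $\hat H$ by $\sat\hat H$, the averaged squared $L_2$ error lies between $e^2$ and $2e$. Hence the distinction between logarithmic and superpolynomial complexity is the same in $L_2$. Algorithm~\ref{alg} needs $O(qdM|\I|)$ operations. This is polynomial in $d$, but the exponent depends on $\eps$.
\end{remark}

\subsection{Optimal control from trajectory data}

A surrogate that is accurate with respect to $\omega$ need not be accurate along trajectories, since the law of the state changes after one step. Nevertheless, the dichotomy carries over to feedback design.

Fix a finite input set $\U$, a horizon $T$ and a noise level $\sigma\in[0,1]$. Consider
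\[
x_0=w_0,\qquad x_{t+1}=H(x_t,u_t)+\sigma w_{t+1},\qquad0\le t<T,
\]
where $w_0,\dots,w_T$ are independent with the Chebyshev law on $[-1,1]^d$. We assume that $H(\cdot,u)\colon[-2,2]^d\to[-1,1]^d$ is $L$-Lipschitz with respect to $X$ for each $u\in\U$.

A vector of costs $J=(J_1,\dots,J_d)\in[0,1]^d$ depends on the states and inputs of an episode, and is $L$-Lipschitz with respect to $X$ in each $x_t$. For example, $J_j$ may be a Lipschitz tracking cost for the $j$-th state. For $X=\ell_\infty$, all $J_j$ may equal a single, arbitrary Lipschitz cost.

A \emph{policy} $\pi$ selects $u_t$ as a function of $x_0,\dots,x_t$. We denote its expected $j$-th cost by $V_j(\pi)$, and the infimum over all policies by $V_j^*$. The data are the states, inputs and costs of $M$ independent episodes with independent uniform inputs. Neither $H$ nor $J$ is known.

\begin{theorem}[Near-optimal feedback]\label{thm:control}
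\leavevmode
\begin{enumerate}
\item[(i)] Let $X$ be a symmetric norm that is not Hilbertian, and let $\eps>0$. There is a constant $C_*$, depending only on $X,L,|\U|,T,\sigma,\eps$, such that the following holds for all $d\ge2$. From $M\ge C_*\log d$ episodes one can compute policies $\pi_1,\dots,\pi_d$, each of which reads at most $C_*$ scalar state values per episode, with
\begin{equation}\label{eq:regret}
\E\,\frac1d\sum_{j=1}^d\big(V_j(\pi_j)-V_j^*\big)\le\eps .
\end{equation}
\item[(ii)] Let $X$ be Hilbertian, $L=T=1$, $\U=\{-1,1\}$, $\eps\le\eps_0$ and $d\ge\eps^{-4}$. Every method that guarantees \eqref{eq:regret} needs at least $d^{\,c\eps^{-2}/\log(1/\eps)}$ episodes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We show that the costs essentially depend on few noise variables, and that these can be reconstructed from few measurements. No parameter chosen below depends on $d$, $H$ or $J$. If $\sigma=0$, the variables $w_1,\dots,w_T$ are omitted throughout.

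For a fixed input sequence $\bu\in\U^T$, the states $x_t^{\bu}$ and the cost vector $J^{\bu}$ are functions of $w=(w_0,\dots,w_T)$. The maps $H(x_t^{\bu},u_t)$ and $J^{\bu}$ are $\Lambda$-Lipschitz with respect to $X$ in each $w_s$, where $\Lambda$ depends only on $L$ and $T$.

\emph{Step 1: Sparse approximation that avoids a small set.} Let $\Phi$ be one of these maps. Applying Proposition~\ref{prop:matrix} to each block $w_s$ gives bounds of the form \eqref{eq:rows}. So the proof of Theorem~\ref{thm:sparse} applies to $\Phi$. For $\eta>0$ it provides a number $n(\eta)$ and polynomials $p_j=P_{\cS_j}\Phi_j$ with $\frac1d\sum_j\|\Phi_j-p_j\|_{L_1}\le\eta$. The number of variables of $p_j$ and its Lipschitz constant are bounded in terms of $n(\eta)$. We need one refinement, which depends on the type of $X$.

If $X$ is not of sup type, choose $\beta(\eta)>0$ with $2(T+1)\Lambda\chi(\beta(\eta))\le\eta$. For every set $B$ of at most $\beta(\eta)d$ variables $w_{s,i}$, we then have $\|\Phi-\E_B\Phi\|_X\le\eta$ pointwise. Replacing $p_j$ by $\E_Bp_j$ only deletes terms. So the $p_j$ can be chosen to avoid $B$, with the same $n(\eta)$ and averaged error at most $2\eta$.

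If $X$ is of sup type, each map $(\Phi_j,\dots,\Phi_j)$ is $(\Lambda/c)$-Lipschitz in each block. After enlarging $n(\eta)$, we obtain $\|\Phi_j-p_j\|_{L_1}\le\eta$ for every $j$. In this case all exceptional sets below are empty.

\emph{Step 2: Reconstruction of the noise.} An \emph{$n$-table at time $t$} is a function of $u_0,\dots,u_{t-1}$ and of at most $n$ state values $x_{s,i}$ at fixed positions $(s,i)$ with $s\le t$, each rounded down to a multiple of $2^{-n}$. We claim that for all $t$ and all $\beta,\eta>0$ there is an $n$ with the following property. For all but at most $\beta d$ indices $i$, and for all $i$ if $X$ is of sup type, there is an $n$-table $\hat w_{t,i}\in[-1,1]$ at time $t$ with
\begin{equation}\label{eq:table}
\sum_{\bu\in\U^T}\E|w_{t,i}-\hat w_{t,i}^{\bu}|\le\eta .
\end{equation}
Here $\hat w^{\bu}_{t,i}$ is the value of the table along the trajectory with inputs $\bu$.

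For $t=0$ we round $x_{0,i}$. For the induction step we use $\sigma w_{t+1,i}=x^{\bu}_{t+1,i}-\Phi^{\bu}_i$, where $\Phi^{\bu}=H(x_t^{\bu},u_t)$ depends only on $w_0,\dots,w_t$ and $u_0,\dots,u_t$. We may assume $\beta\le1$ and put $\eta_1=\beta\sigma\eta/(6|\U|^T)$.

Apply the claim at the times $s\le t$ with exceptional fraction $\beta(\eta_1)/(T+1)$ and an accuracy $\eta_2$ to be fixed below. Let $B$ be the set of exceptional variables. Step~1 gives polynomials $p_i^{\bu}$ that avoid $B$ and depend on $\bu$ only through $u_0,\dots,u_t$. By Markov's inequality, all but at most $\beta d$ indices $i$ satisfy
\[
\sum_{\bu}\|\Phi_i^{\bu}-p_i^{\bu}\|_{L_1}\le\sigma\eta/3 .
\]
In the sup type case, all indices do. Let $\hat w^{\bu}_{t+1,i}$ be the saturation of $\sigma^{-1}(x^{\bu}_{t+1,i}-p_i^{\bu}(\hat w^{\bu}))$, with $x^{\bu}_{t+1,i}$ rounded. The Lipschitz constant of $p_i^{\bu}$ and its number of variables are bounded in terms of $n(\eta_1)$, which does not depend on $\eta_2$ or $B$. Hence \eqref{eq:table} holds at time $t+1$ if $\eta_2$ is small and $n$ is large.

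\emph{Step 3: A near-optimal policy made of tables.} Let $\eta>0$. We approximate the maps $J^{\bu}$ as in Step~1, with accuracy $\eta_1=\eta/|\U|^T$. As before, the polynomials $p_j^{\bu}$ are chosen to avoid the exceptional set of Step~2, for an accuracy $\eta_2$ to be fixed below. Then
\[
\Delta_j=\E\max_{\bu}|J_j^{\bu}-p_j^{\bu}|\qquad\text{satisfies}\qquad\frac1d\sum_j\Delta_j\le2\eta .
\]
Let $S_j$ be the set of all variables occurring in the polynomials $p_j^{\bu}$, $\bu\in\U^T$. Let $Q$ denote componentwise rounding to a finite grid so fine that $|p_j^{\bu}(w)-p_j^{\bu}(Qw)|\le\eta$. Both the grid and a bound on $|S_j|$ are independent of $\eta_2$.

Consider all input processes for which $u_t$ is a function of $w_0,\dots,w_t$. Every policy generates such a process. The noise variables are independent. So, by backward induction, the minimum of $\E p_j^{\bu}(Qw)$ over these processes is attained by a rule that determines $u_t$ from the values $Qw_{s,i}$ with $(s,i)\in S_j$ and $s\le t$. The true expected cost of this rule is at most $V_j^*+2(\Delta_j+\eta)$.

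We replace $Qw_{s,i}$ by $Q\hat w_{s,i}$ in this rule. The Chebyshev law has no atoms. For small $\eta_2$, \eqref{eq:table} therefore shows that, with probability at least $1-\eta$, we have $Q\hat w^{\bu}_{s,i}=Qw_{s,i}$ for all $(s,i)\in S_j$ and all $\bu$. On this event both rules produce the same inputs.

Let $\mathcal P_n$ be the set of policies in which every $u_t$ is an $n$-table at time $t$. We have shown that, for some $n$,
\[
\frac1d\sum_j\Big(\min_{\pi\in\mathcal P_n}V_j(\pi)-V_j^*\Big)\le7\eta .
\]

\emph{Step 4: Selection from data.} We use importance sampling as in~\cite{KMN}. The states are bounded, so $|\mathcal P_n|\le C(n,|\U|,T)\,d^{nT}$. For an episode with uniform inputs, the random variable
\[
|\U|^T\,J_j\cdot1\{\text{all inputs of the episode agree with }\pi\}
\]
has mean $V_j(\pi)$ and lies in $[0,|\U|^T]$. Let $\pi_j$ minimize its empirical mean over $\mathcal P_n$. By Hoeffding's lemma, the expected maximal deviation of these empirical means is at most $|\U|^T\sqrt{2\log(2|\mathcal P_n|)/M}$. For $M\ge C_*\log d$ this is at most $\eta$. Taking $\eta=\eps/9$ gives \eqref{eq:regret}.

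(ii) Take $H(x,u)=F(x)$ with $F$ as in the proof of Theorem~\ref{thm:dichotomy}(ii), and $J_j=\frac12-\frac14u_0x_{1,j}$. An episode can be simulated from one sample of $F$. Moreover,
\[
V_j(\pi_j)-V_j^*=\tfrac14\,\E\big[|F_j(x_0)|-u_0F_j(x_0)\big].
\]
By Proposition~\ref{prop:gauss} with $a=40\eps$, the left-hand side of \eqref{eq:regret} is at least $2\eps$ for some $F$ whenever $M\le\frac1{100}\binom dq$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Exact sampling of a viscous Burgers equation]
On a periodic grid with mesh width $h$, consider
\[
\dot x_i=\frac{g(x_{i-1},x_i)-g(x_i,x_{i+1})}h+\mu\,\frac{x_{i+1}-2x_i+x_{i-1}}{h^2}+b_i(1-x_i^2)\,u,
\]
with $\mu\ge0$, $|b_i|\le1$ and the Lax--Friedrichs flux $g(y,z)=\frac14(y^2+z^2)-\frac12(z-y)$. The cube is forward invariant. On the cube, the Jacobian of the first two terms has nonnegative off-diagonal entries and zero column sums. Hence the flow $H$ over a sampling period $\tau$ with constant input satisfies
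\[
\|H(x,u)-H(y,v)\|_{(1)}\le e^{2\tau}\big(\|x-y\|_{(1)}+\tau|u-v|\big),
\]
uniformly in $d$, $h$ and $\mu$. In general this map is not control-affine, and each component depends on all states. Theorem~\ref{thm:lp} applies with $p=1$.
\end{example}

\begin{example}[Dense networks]
Let $H(x,u)=\tanh(Ax+bu)$ with $|b|_\infty\le1$. If the absolute row sums of $A$ are bounded, our results apply with $X=\ell_\infty$. This covers sparse couplings, mean-field couplings and everything in between.

The singular kernel $A_{ji}=1/(j-i)$, $j\ne i$, is not uniformly bounded on $\ell_1$ or $\ell_\infty$. It is uniformly bounded on $\ell_p$ for $1<p<\infty$, so Theorem~\ref{thm:lp} applies, for instance with $p=4$.

In contrast, let $A$ be a normalized Hadamard matrix and $b=0$. Then $H$ is $1$-Lipschitz in $\ell_2$. As $d\to\infty$, no component is approximated by a function of boundedly many states, by the central limit theorem.
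\end{example}

\section{Conclusions}\label{sec:conclusions}

For systems on the cube under Chebyshev sampling, a dimension-free Lipschitz bound in a symmetric norm implies the sparsity-of-effects principle exactly when the norm is not Hilbertian. The same condition decides whether $O(\log d)$ samples suffice for identification in the averaged error, and whether $O(\log d)$ episodes suffice for finite-horizon control with finitely many input values. In the positive case, the coupling structure that ANOVA methods assume is thus a consequence of a stability estimate.

The price for dropping all structural assumptions is an exponential dependence on $1/\eps$, which Theorem~\ref{thm:lp} shows to be unavoidable for $\ell_p$. We have not removed the logarithmic factors in the exponents. We have also not quantified the constants for general symmetric norms or in Theorem~\ref{thm:control}, where the policies are found by exhaustive search. Sampling laws without product structure and learning from a single trajectory remain open.

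\end{document}
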